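# Separating legacy effects from frailty in longitudinal studies with a time-to-event outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hazard of disease often depends on exposure received years earlier. This may be a legacy effect, in which past exposure changes an individual's present risk, or it may reflect selection among individuals of unequal frailty. We determine exactly which survival laws selection can produce. The exposure is unconfounded, takes finitely many values and acts through continuous cumulative hazards. The frailty is otherwise arbitrary: it may vary over time and modify the exposure effect. A survival law, given for all exposure histories on dyadic grids, can be explained without a legacy effect if and only if its event probabilities under increasingly frequent re-randomisation converge to continuous, positive definite functions of the randomisation probabilities, right-continuous in time. For a binary exposure and a bound on the mean square individual effect, this gives a three-arm test that is valid in finite samples. In the same setting, we study Cox models with a weighted cumulative exposure term, under a mild condition on the weights. No design with a fixed schedule of exposure changes can establish a sufficiently small legacy effect, at any sample size. Over unrestricted designs with $n$ individuals, the smallest detectable coefficient has order $n^{-1/2}$ if an explicit kernel is not positive semidefinite, and at least order $n^{-1/4}$ otherwise. The latter order is exact when the model has no current-exposure effect.

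## 1 Introduction

In several trials of lifestyle and glucose-lowering interventions, the treated group has stayed at lower risk long after the differences in risk factors faded (Holman et al., 2008; Wilding, 2014). This is called a legacy effect. The term makes a claim about individuals: past exposure changes a person's risk today, with today's exposure held fixed.

The claim also matters for mediation analysis. Valtanen et al. (2025) studied how much of the effect of a lifestyle intervention on type 2 diabetes is mediated through body mass index (BMI). Their estimates were insensitive to the assumptions on treatment-dependent confounding. However, the indirect effect tripled when the hazard was taken to depend on early weight change instead of current weight change.

Hazards are conditional on survival, and past exposure influences who has survived. The population hazard can therefore depend on the past even when no individual hazard does (Vaupel et al., 1979; Hernán, 2010; Aalen et al., 2015). Identification results for mixed hazard models separate individual hazards from selection, but they restrict the form of the frailty and take the absence of legacy effects as given (Elbers and Ridder, 1982; Brinch, 2007). Under weaker assumptions, bounds have been derived for vaccine waning (Janvin and Stensrud, 2025) and for features of individual hazards (Liu, 2026). Complete sets of testable constraints can be computed for classes of hidden variable models with finitely many states (Sachs et al., 2026). To our knowledge, it has not been established which forms of history dependence an unrestricted frailty can produce in continuous time.

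In this study, we answer this question with a necessary and sufficient condition. It uses regimes in which the exposure is repeatedly randomised, as in micro-randomised trials (Klasnja et al., 2015). A related device, random thinning, was used by Mecke (1968) to characterise Cox processes. Our proof combines the classical characterisation of Laplace transforms (Widder, 1934; Devinatz, 1955) with a semimartingale argument and a change of measure of the type introduced by Föllmer (1972). We then derive the orders of magnitude of the legacy effects that a study can detect.

Section 2 presents the motivating problem. Section 3 defines the causal model and states the results. Section 4 applies them to the two parameterisations of Valtanen et al., and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Motivation

In the Finnish Diabetes Prevention Study (DPS), most of the difference in BMI between the groups arose during the first three years, whereas the difference in diabetes incidence persisted. Valtanen et al. (2025) estimated that the intervention added about 1.6 diabetes-free years over 15 years. Their three-year legacy parameterisation attributed 0.97 years to BMI, and their current change parameterisation attributed 0.31 years.

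Persistence alone does not establish a legacy effect. Consider a three-year trial in a population with two latent groups of equal size and the following annual hazards.

| | Trial, control | Trial, intervention | After the trial, both arms |
|---|---|---|---|
| Group 1 | 0.20 | 0.02 | 0.02 |
| Group 2 | 0.05 | 0.05 | 0.12 |

Nobody's hazard after the trial depends on the assigned arm. Nevertheless, the population hazard ratio is 0.84 just after the trial and 0.80 twelve years later, because the intervention preserves individuals whose later risk is low. A frailty that varies freely over time has far more room to imitate a legacy effect than this example uses. The question is whether any limit remains.

## 3 Methods

Sections 3.1 and 3.2 define the survival law and the hypothesis of no legacy effect. Section 3.3 gives all implications of this hypothesis for the survival law. Sections 3.4 and 3.5 treat regression models and testing.

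### 3.1 Causal estimands

Let the exposure take values in $\{0,\dots,K-1\}$, $K\ge2$, during follow-up $[0,\tau]$. A *grid* divides $[0,\tau)$ into cells of length $\Delta=\tau2^{-r}$ for some $r$. Let $D$ be the set of all grid points, including $\tau$. A *history* $m$ is an exposure path that is constant on the cells of some grid.

Let $T_m$ be the event time under $m$, with $T_m=\infty$ if no event occurs by $\tau$. The *survival law* is the family
$$S_t(m)=P(T_m>t).$$
We assume that $S_0(m)=1$ and that $S_t(m)$ depends only on the values of $m$ before $t$. If the exposure is randomised or otherwise unconfounded, the law is identified for the histories that can occur. In mediation analysis, the exposure is the mediator, and all quantities refer to one stratum of the treatment and the measured confounders.

A *regime* $\mu$ assigns a probability vector $(\mu_0,\dots,\mu_{K-1})$ to each cell of some grid. On any finer grid, with cell length $\Delta$, draw the exposure independently in each cell with these probabilities. Denote the resulting law of the event time by $P^\Delta_\mu$ and its survival function by $S^\Delta_t(\mu)$. The latter is a finite average of values $S_t(m)$. When the limit exists, write
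$$S_t(\mu)=\lim_{\Delta\to0}S_t^\Delta(\mu). \tag{1}$$
Histories are degenerate regimes, and for them (1) agrees with the earlier notation. We write $\mu\oplus_s j$ for the regime that follows $\mu$ before $s$ and stays at level $j$ afterwards.

### 3.2 Causal model

An individual without a legacy effect has a cumulative hazard $\Lambda_j$ for each exposure level and accumulates the one corresponding to the current level. We also allow a time $\zeta\in(0,\infty]$ at which the event occurs regardless of exposure, if it has not occurred earlier. Put
$$\Lambda_t[\mu]=\sum_j\int_0^t\mu_j(u)\,d\Lambda_j(u).$$

**Definition.** A survival law is *explained by frailty* if there is a random element $(\zeta,\Lambda_0,\dots,\Lambda_{K-1})$ such that each $\Lambda_j$ starts at zero and is finite, continuous and non-decreasing on $[0,\zeta)\cap[0,\tau]$, and
$$S_t(m)=\mathbb E\big[1\{\zeta>t\}\,e^{-\Lambda_t[m]}\big]\quad\text{for all } t \text{ and } m. \tag{2}$$

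This random element is the frailty, and its distribution is unrestricted. Taking $\zeta=\infty$ covers every model with individual hazard $\lambda(t,m(t),Z)$, integrable in $t$, for a latent $Z$ of any dimension. The exposure may help some individuals and harm others, and its effect may change sign over time.

### 3.3 Characterisation of the laws explained by frailty

A function $F$ of the regime is *positive definite* if
$$\sum_{i,l}c_ic_l\,F\Big(\frac{\mu^{(i)}+\mu^{(l)}}2\Big)\ge0 \tag{3}$$
for all finite collections of regimes $\mu^{(i)}$ and real numbers $c_i$.

**Theorem 1.** *A survival law is explained by frailty if and only if both of the following hold.*

*(i) The limit (1) exists for all regimes and all $t\in D$. It is right-continuous in $t\in D$ and, on each grid, continuous in the cell probabilities.*

*(ii) For all $s<t$ in $D$ and every level $j$, the functions*
$$\mu\mapsto S_t(\mu)\qquad\text{and}\qquad\mu\mapsto S_s(\mu)-S_t(\mu\oplus_s j)$$
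*are positive definite.*

The second function in (ii) is the probability of an event in $(s,t]$ when a trial ends at $s$ and everyone then receives level $j$. Each instance of (3) is thus a linear inequality among the limiting event probabilities of finitely many trial arms.

The main content of the theorem is sufficiency. Positive definiteness represents each $S_t$ as a mixture of exponentials. In principle, the exponents could be as rough as Brownian paths and involve negative hazards, and the mixtures at different times could describe different populations. Appendix A shows that they always combine into one population with valid cumulative hazards.

A real study has $\Delta>0$, so a test needs a bound on the error in (1). For a binary exposure, identify $\mu$ with the probability of level 1. Let $\mathcal N_B$ consist of the laws (2) in which $\Lambda_1-\Lambda_0$ has a density $\delta$ satisfying
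$$\mathbb E\int_0^{\tau\wedge\zeta}\delta(t)^2\,dt\le B.$$
Gamma and log-normal frailty models with bounded baseline hazards satisfy such a bound.

**Proposition 2.** *Let $\mu$ and $\mu'$ be binary regimes on a grid of cell length $\Delta$ that agree after a grid point $s$. Let $\bar\mu=(\mu+\mu')/2$, and let $\mathcal J$ be a finite partition of $(s,\infty]$ into intervals.*

*(a) Every law in $\mathcal N_B$ satisfies*
$$S^\Delta_s(\bar\mu)\le\sum_{J\in\mathcal J}\sqrt{P^\Delta_\mu(T\in J)\,P^\Delta_{\mu'}(T\in J)}+\frac{B\Delta}8. \tag{4}$$

*(b) Suppose instead that the exposure is real-valued and that every individual hazard $\lambda(t,x,Z)$ is concave in $\psi(x)$, for a known continuous, strictly increasing $\psi$. Then (4) holds without its last term for any two trajectories $m,m'$ that agree after $s$, with $\psi^{-1}\{(\psi(m)+\psi(m'))/2\}$ in place of $\bar\mu$.*

To interpret (4), take an exposed arm, an unexposed arm and an arm re-randomised with probability one half. As $\Delta\to0$, frailty forces the cumulative hazard of the third arm at $s$ to be at least the average of the other two. If it equals that average, the survivors of the first two arms must have the same distribution of post-trial event times. Selection that produces an apparent legacy effect must therefore leave a trace during the trial itself.

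### 3.4 Parametric models

From here on the exposure is binary. Legacy effects are commonly modelled through a weighted cumulative exposure (Sylvestre and Abrahamowicz, 2009),
$$R_t(m)=\int_0^t w(t,u)\,m(u)\,du.$$

**Proposition 3.**

*(a) Let the individual hazard be $\lambda(t)\exp\{R_t(m)\}$, where $\lambda\ge0$ is integrable and $(\lambda,w)$ has any distribution across individuals. Suppose that for a constant $C$, either $0\le w\le C$ for everyone or $-C\le w\le0$ for everyone. If $\int_0^\tau\lambda(t)R_t(1)\,dt\ne0$ with positive probability, the survival law is not explained by frailty.*

*(b) Let the population hazard be $h_{m(t)}(t)+R_t(m)\ge0$, with $h_0$, $h_1$ and $w$ bounded and non-random. The survival law is explained by frailty if and only if $w(t,u)=0$ for almost all $u<t$.*

Part (a) allows the legacy model to have its own unspecified frailty. Even then, no population without legacy effects has the same survival law.

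### 3.5 Testing

We now ask how small a legacy effect can be detected. Consider the laws $S^\varepsilon$, $0\le\varepsilon\le1$, with population hazard
$$h^\varepsilon(t\mid m)=h_{m(t)}(t)\exp\{\varepsilon R_t(m)\}. \tag{5}$$
We make the following assumptions.

1. The hazards $h_0$ and $h_1$ are bounded and bounded away from zero.
2. The current-exposure effect $d=h_1-h_0$ satisfies $\int_0^\tau d(t)^2dt<B$.
3. On $u<t$, the weight $w$ is not almost everywhere zero, and $w(t,u)=\mathbb E\{a(t,\Xi)\,b(u,\Xi)\}$ for bounded measurable $a,b$ and some random variable $\Xi$.

Assumption 3 covers fixed exposure windows, exponential decay, and bounded weights that are uniformly Lipschitz in $u$.

**Theorem 4.** *Under assumptions 1–3, every grid has an $\varepsilon_0>0$ with the following property. For each $\varepsilon\le\varepsilon_0$, some law in $\mathcal N_B$ coincides with $S^\varepsilon$ at all times and for all histories on that grid.*

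Thus a study with a fixed schedule of possible exposure changes has no power against small legacy effects beyond its significance level, whatever its size. This includes a two-arm trial with post-trial follow-up.

Next allow any design with $n$ independent individuals. Each receives a history, on any grid, chosen using external randomisation and the data of the previous individuals. Fix $\alpha\in(0,1/2)$. Let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some design and test have level $\alpha$ over $\mathcal N_B$ and power at least $1-\alpha$ against $S^\varepsilon$. Define the symmetric kernel
$$k(t,u)=k(u,t)=-d(t)\,w(t,u),\qquad u<t.$$
It is positive semidefinite if $Q(\varphi)=\iint k(t,u)\varphi(t)\varphi(u)\,dt\,du\ge0$ for all $\varphi\in L^2[0,\tau]$.

**Theorem 5.** *Under assumptions 1–3, there are constants $0<c<C<\infty$ such that the following hold for all large $n$.*

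*(a) If $k$ is not positive semidefinite, then $cn^{-1/2}\le\varepsilon_n\le Cn^{-1/2}$.*

*(b) If $k$ is positive semidefinite, then $\varepsilon_n\ge cn^{-1/4}$.*

*(c) If $d=0$, then $cn^{-1/4}\le\varepsilon_n\le Cn^{-1/4}$.*

*The upper bounds are attained by a non-adaptive three-arm design and a test based on (4).*

Case (a) applies whenever the current and legacy effects point in the same direction, meaning that $d(t)w(t,u)$ is non-negative and not almost everywhere zero. In that case the parametric rate survives an unrestricted frailty distribution within $\mathcal N_B$. In case (b), frailty can reproduce the whole first-order effect of $\varepsilon$. The resulting exponent is familiar from finite mixtures (Chen, 1995).

## 4 Application

We apply the results to the survival submodels of Valtanen et al. (2025), with the change in BMI since baseline as the exposure. The conclusions concern the models, and we do not reanalyse the DPS data.

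Within a covariate stratum, the current change parameterisation has a hazard of the form $h(t)Z\exp\{\beta m(t)\}$, where $Z$ is log-normal. On any finite set of exposure levels it is an instance of (2).

The three-year legacy parameterisation replaces $m(t)$ by its integral over the first three years. We stop this integral at $t$ when $t<3$, so that the hazard does not depend on future exposure. Restricted to two levels of BMI change, the model has the form of Proposition 3(a), with $w(t,u)$ proportional to $1\{u\le3\}$. Hence, for any non-zero coefficient, its survival law differs from that of every model (2). The difference between the two parameterisations cannot be removed by giving the current change model a richer frailty.

Establishing this difference empirically is harder. Conditionally on $Z$, and with a baseline hazard satisfying assumption 1, the legacy model is (5) with $d=0$. By Theorem 5(c), the best design needs of order $\varepsilon^{-4}$ individuals. A test of the same coefficient that ignores further heterogeneity needs of order $\varepsilon^{-2}$.

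BMI cannot be switched rapidly, and Proposition 2(b) gives a substitute. Suppose that the individual hazards are $\lambda(t)\exp\{\beta(t)m(t)\}$, with arbitrary random functions $\lambda$ and $\beta$ such that $0\le\beta(t)\le\bar\beta$ for a known $\bar\beta>0$. These hazards are concave in $\psi(x)=e^{\bar\beta x}$. Inequality (4) then restricts the survival curves of three smooth BMI trajectories, and can be assessed where the data support all three.

## 5 Discussion

We characterised the survival laws that can arise when individual risk depends only on current exposure. Frailty can imitate every sufficiently small legacy effect of the form (5) on a fixed schedule. When the exposure can be re-randomised frequently, it is constrained by positive definiteness and, apart from the regularity condition (i), by nothing else.

The results have several limitations. First, the survival law must be identified, so the frailty must not confound the exposure. Second, the exposure must act through continuous cumulative hazards. This excludes mechanisms in which exposure at a single instant, determined by the frailty, has a non-negligible effect on an individual. A violation of Theorem 1 indicates a legacy effect only if such mechanisms are ruled out. Third, a legacy effect here means any dependence on past exposure, including a short lag. Fourth, a law that satisfies Theorem 1 may still have been generated by legacy effects. The survival law then cannot demonstrate them.

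Finally, Theorem 5 gives only a lower bound when $k$ is positive semidefinite and $d\ne0$. We have not determined the exact rate in that case.

## Appendix A: Proof of Theorem 1

We use two classical results on Laplace transforms.

**(L1)** A continuous function $F$ satisfying (3) on a non-empty open convex subset of $\mathbb R^p$ has there the form $F(y)=\int e^{-\langle x,y\rangle}\nu(dx)$ for a unique positive measure $\nu$ (Widder, 1934; Devinatz, 1955; Shucker, 1984).

**(L2)** The Laplace transform of a positive measure on $\mathbb R$ cannot be continued analytically across a finite end point of its real interval of convergence (Widder, 1941, Chapter II).

The facts used about supermartingales and quadratic variation are standard (Revuz and Yor, 1999, Chapters II and IV). We also need the following elementary version of the construction of Föllmer (1972).

**Lemma A.** *For $t\in D$, let $\nu_t$ be a measure on $\mathbb R^K$-valued paths indexed by $D\cap[0,t]$. Suppose that $\nu_0$ has mass one, that the mass of $\nu_t$ is right-continuous in $t$, and that the projection of $\nu_t$ to $[0,s]$ is at most $\nu_s$ whenever $s<t$. Then there are a random time $\zeta\in(0,\infty]$ and a process $X$, defined on $D$ before $\zeta$, such that*
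$$P(\zeta>t,\ X|_{[0,t]}\in\cdot\,)=\nu_t,\qquad t\in D.$$

*Proof.* Add an absorbing state $\dagger$. For $0=t_0<\dots<t_r$ in $D$, give the sequences whose last value outside $\dagger$ is at $t_i$ the measure $\nu_{t_i}-\nu_{t_{i+1}}$, with both terms projected to $t_0,\dots,t_i$ and with $\nu_{t_{r+1}}=0$. This defines a probability law. It is characterised by the property that its part not absorbed at $t_i$ has the corresponding marginal of $\nu_{t_i}$, so these laws are consistent.

Apply Kolmogorov's extension theorem and put $\zeta=\inf\{t\in D:X(t)=\dagger\}$, with $\inf\emptyset=\infty$. Right-continuity of the mass gives $\{\zeta>t\}=\{X(t)\ne\dagger\}$ almost surely. ∎

### Necessity

Fix a frailty with $\zeta>t$. Under re-randomisation according to $\mu$, the cumulative hazard at $t\in D$ has mean $\Lambda_t[\mu]$. Its variance is at most the sum of the squared cell increments of all the $\Lambda_j$. This sum tends to zero because the $\Lambda_j$ are continuous and monotone. Bounded convergence gives
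$$S_t(\mu)=\mathbb E\big[1\{\zeta>t\}e^{-\Lambda_t[\mu]}\big], \tag{6}$$
and (i) follows.

Both functions in (ii) have the form $\mathbb E[q\,e^{-\Lambda_v[\mu]}]$, with $q\ge0$ not depending on $\mu$. For the second, $v=s$ and
$$q=1\{\zeta>s\}-1\{\zeta>t\}e^{-\{\Lambda_j(t)-\Lambda_j(s)\}}.$$
The sum in (3) is therefore $\mathbb E\big[q\big(\sum_ic_ie^{-\Lambda_v[\mu^{(i)}]/2}\big)^2\big]\ge0$.

### Sufficiency

*Step 1: a mixture at each time.* Let $\mathsf E=\{x\in\mathbb R^K:\sum_jx_j=0\}$, and let $\mu^0$ be the regime with all probabilities equal to $1/K$. Fix $t\in D$ and a grid with $r$ cells making up $[0,t)$. Write $\mu(i)$ for the probability vector in cell $i$.

Apply (L1) in the variable $\mu-\mu^0\in\mathsf E^r$. It gives a unique measure $\nu$ on $\mathsf E^r$, of mass $S_t(\mu^0)\le1$, such that
$$S_t(\mu)=\int\exp\Big\{-\sum_{i=1}^r\langle x(i),\mu(i)\rangle\Big\}\,\nu(dx)$$
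whenever all cell probabilities are positive. The formula extends to every regime on the grid by taking limits along the segment from $\mu^0$ to $\mu$. On the left we use (i). On the right we use monotone convergence where the integrand increases and bounded convergence elsewhere.

Regard the $x(i)$ as the increments of an $\mathsf E$-valued path $X$ with $X(0)=0$. By uniqueness, the measures for different grids are consistent. They extend to a measure $\nu_t$ on paths indexed by $D\cap[0,t]$, with
$$S_t(\mu)=\int e^{-X_t[\mu]}\,d\nu_t,\qquad X_t[\mu]=\sum_j\int_0^t\mu_j\,dX_j. \tag{7}$$
The last integral is a finite sum, since $\mu$ is a step function. Let $\nu_0$ be the unit mass at zero.

*Step 2: one process for all times.* Let $s<t$. By (7), $\mu\mapsto S_t(\mu\oplus_sj)$ is the Laplace transform of the projection to $[0,s]$ of $e^{-\{X_j(t)-X_j(s)\}}\nu_t$. By (i), (ii) and (L1), the difference $S_s(\mu)-S_t(\mu\oplus_sj)$ is the transform of a positive measure on every grid. Uniqueness and a monotone class argument give
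$$\int g\,e^{-\{X_j(t)-X_j(s)\}}\,d\nu_t\le\int g\,d\nu_s \tag{8}$$
for every measurable $g\ge0$ that depends on the path up to $s$.

For $x\in\mathsf E$ and a constant $c_K>0$,
$$\frac1K\sum_je^{-x_j}=1+\frac1K\sum_j(e^{-x_j}-1+x_j)\ge1+c_K\min(|x|^2,1). \tag{9}$$
Averaging (8) over $j$ therefore shows that the projection of $\nu_t$ is at most $\nu_s$. The mass $S_t(\mu^0)$ is right-continuous by (i).

Lemma A now gives a pair $(\zeta^0,X)$, with expectation denoted by $\mathbb E^0$. Put $I_t=1\{\zeta^0>t\}$. By (8), each process
$$Z_j(t)=I_te^{-X_j(t)},\qquad t\in D,$$
is a non-negative supermartingale.

*Step 3: the paths are continuous and have finite variation.* Almost surely, each $Z_j$ is bounded and has one-sided limits along $D$ everywhere. Before $\zeta^0$ we have $\prod_jZ_j=1$, so there the $Z_j$ are also bounded away from zero. Hence $X$ has finite one-sided limits, including a left limit at $\zeta^0$ if $\zeta^0\le\tau$.

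Let $\Delta_iX$ be the increment in cell $i$ of a grid on $[0,t)$. Averaging (7) over all histories on this grid gives
$$S_t^\Delta(\mu^0)=\mathbb E^0\Big[I_t\prod_i\frac1K\sum_je^{-\Delta_iX_j}\Big].$$
By the definition (1), the left side tends to $S_t(\mu^0)=\mathbb E^0I_t$. It follows from (9) that
$$\mathbb E^0\Big[I_t\sum_i\min(|\Delta_iX|^2,1)\Big]\longrightarrow0. \tag{10}$$
Along a subsequence of grids, the largest increment thus tends to zero almost surely on $\{\zeta^0>t\}$. A path with one-sided limits and this property has no jumps. We can therefore extend $X$ continuously to real times, holding it constant from $\zeta^0$ onwards.

The extended processes $Z_j=Ie^{-X_j}$ are right-continuous supermartingales in the usual augmentation of the filtration. Moreover,
$$e^{-X_j(t)}=Z_j(t)+e^{-X_j(\zeta^0)}1\{\zeta^0\le t\},$$
so $X_j$ is a continuous semimartingale. By (10), its quadratic variation at $t$ vanishes on $\{\zeta^0>t\}$ for every $t\in D$. The quadratic variation is continuous and is constant after $\zeta^0$, so it vanishes identically. The local martingale part of $X_j$ is then zero, and $X_j$ has finite variation.

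*Step 4: making the hazards non-negative.* Let $A$ be the sum of the total variation processes of the $X_j$. These processes are continuous and adapted, so $dX_j=x_j\,dA$ with predictable densities $x_j$ (Jacod and Shiryaev, 2003, Proposition I.3.13). Let $\chi_j$ indicate that $j$ is the smallest index minimising $x_j$. Define
$$V(t)=-\sum_j\int_0^t\chi_j\,dX_j,\qquad\Lambda_j=X_j+V.$$
Each $\Lambda_j$ is continuous. It is also non-decreasing, because $d\Lambda_j=(x_j-\min_lx_l)\,dA$.

Put $Z_*=Ie^V$. Since $X$ and $V$ are continuous and of finite variation, $dZ_j=e^{-X_j}(dI-I\,dX_j)$. Using $\sum_j\chi_j=1$, we obtain
$$dZ_*=e^V(dI+I\,dV)=\sum_j\chi_je^{V+X_j}\,dZ_j.$$
The integrands are non-negative, predictable and locally bounded, and the $Z_j$ are supermartingales. Thus $Z_*$ is a non-negative local supermartingale with $Z_*(0)=1$, and hence a supermartingale.

Define
$$\nu'_t(\cdot)=\mathbb E^0\big[Z_*(t)\,1\{\Lambda|_{D\cap[0,t]}\in\cdot\,\}\big].$$
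These measures satisfy the projection condition of Lemma A by the supermartingale property. Their mass is non-increasing, and is right-continuous by Fatou's lemma. The lemma gives a new pair $(\zeta,\Lambda)$. Under each $\nu'_t$ the paths are non-decreasing and uniformly continuous, so $\Lambda$ extends to real times before $\zeta$ with the properties required in the definition.

Finally, $\Lambda_t[m]=X_t[m]+V(t)$, and therefore
$$\mathbb E\big[1\{\zeta>t\}e^{-\Lambda_t[m]}\big]=\mathbb E^0\big[I_te^{V(t)}e^{-X_t[m]-V(t)}\big]=S_t(m)$$
by (7). This proves (2) for $t\in D$. Right-continuity gives it for all $t$. ∎

## Appendix B: Proofs of Propositions 2 and 3

**Proposition 2.** Fix a frailty with $\zeta>s$. Put $y(\mu)=e^{-\Lambda_s[\mu]}$, and let $y^\Delta(\mu)$ be the individual's probability of surviving to $s$ under re-randomisation. Set both to zero if $\zeta\le s$.

Let $\delta_i$ be the integral of $\delta$ over cell $i$ of $[0,s)$. Jensen's inequality and Hoeffding's lemma, applied in each cell, give
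$$y(\mu)\le y^\Delta(\mu)\le y(\mu)\exp\Big(\sum_i\delta_i^2/8\Big).$$
Since $y^\Delta\le1$ and $\sum_i\delta_i^2\le\Delta\int_0^s\delta^2$, we have
$$y^\Delta-y=y^\Delta(1-y/y^\Delta)\le\frac\Delta8\int_0^s\delta^2.$$
Hence $S^\Delta_s(\bar\mu)\le\mathbb E\,y(\bar\mu)+B\Delta/8$.

Let $q_J$ be the individual's probability of $T\in J$, given survival to $s$. It is the same under $\mu$ and $\mu'$, and $\sum_Jq_J=1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,y(\bar\mu)=\sum_J\mathbb E\big[q_J\sqrt{y(\mu)y(\mu')}\big]\le\sum_J\sqrt{\mathbb E[q_Jy^\Delta(\mu)]\;\mathbb E[q_Jy^\Delta(\mu')]}.$$
This proves (a). In (b), concavity bounds the individual's survival under the middle trajectory by $\sqrt{y(m)y(m')}$. The same Cauchy–Schwarz step then applies. ∎

**Proposition 3(a).** Randomise with constant probability $p$. Given $(\lambda,w)$, the cumulative exposure at $t$ is bounded, with mean $pR_t(1)$ and variance $O(\Delta)$. Hence $S_\tau(p)=F(p)$ for $p\in[0,1]$, where
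$$F(p)=\mathbb E\exp\Big\{-\int_0^\tau\lambda(t)e^{pR_t(1)}dt\Big\}.$$
This formula defines a bounded, strictly monotone function on $\mathbb R$. It is analytic in the strip $|\operatorname{Im}p|<\pi/(2C\tau)$, where the variable inside the expectation is analytic and has modulus at most one.

Suppose that the law is explained by frailty. By (6), $F$ agrees on $[0,1]$ with the Laplace transform of a positive measure. By the identity theorem and (L2), this transform converges and equals $F$ on all of $\mathbb R$. Then $F$ is convex and bounded on $\mathbb R$, and so is constant. This is a contradiction.

**Proposition 3(b).** Here $S_t(\mu)=S_t(0)\exp(-\int_0^t\beta_t\mu)$, with
$$\beta_t(u)=h_1(u)-h_0(u)+\int_u^tw(v,u)\,dv.$$
Suppose that (6) holds. Uniqueness of Laplace transforms on each grid shows that, almost surely on $\{\zeta>t\}$, the function $\Lambda_1-\Lambda_0$ has density $\beta_t$ on $[0,t]$. As $P(\zeta>\tau)>0$, we get $\beta_t=\beta_\tau$ almost everywhere on $[0,t]$ for every $t\in D$. Thus, for almost every $u$, $\int_t^\tau w(v,u)\,dv=0$ for all $t\in D$ with $t>u$. This gives $w=0$ almost everywhere. The converse is immediate. ∎

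## Appendix C: Proof of Theorem 4

Let the grid points be $0=t_0<\dots<t_r=\tau$. The frailty consists of independent fair signs $\sigma_1,\dots,\sigma_r$. For an individual who is event-free at $t_{i-1}$ and has exposure $j$ in cell $i$, let the probability of surviving to $t\in[t_{i-1},t_i]$ be
$$g_i(t\mid j,\sigma_{<i})\,\{1+\eta j\sigma_i(t-t_{i-1})\}. \tag{11}$$
Here $\eta>0$ is a small constant, and we define the functions $g_i$ recursively.

Let $A_i$ be the square matrix with rows indexed by the exposures $m_{<i}$ and columns by the signs $\sigma_{<i}$. Its entries are the probabilities of having those signs and surviving to $t_{i-1}$ under those exposures. In particular, $A_1=1$. If $A_i$ is invertible, set
$$g_i(t\mid j,\cdot)=A_i^{-1}S^\varepsilon_t(\cdot,j),$$
where the last vector is indexed by $m_{<i}$. Averaging (11) over $\sigma_i$ shows that the model then reproduces $S^\varepsilon$ throughout cell $i$. The preceding step gives $A_i\mathbf 1=S^\varepsilon_{t_{i-1}}$, so $g_i=1$ at $t_{i-1}$.

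At $\varepsilon=0$ we obtain $g_i=\exp(-\int_{t_{i-1}}^th_j)$. Then $A_{i+1}$ is the Kronecker product of $A_i$ with a matrix whose rows are positive multiples of $(1,1)$ and $(1-\eta\Delta,1+\eta\Delta)$. All the $A_i$ are therefore invertible. The individual hazards are
$$h_j(t)-\frac{\eta j\sigma_i}{1+\eta j\sigma_i(t-t_{i-1})}.$$
By assumptions 1 and 2, we can fix $\eta$ so small that these are bounded away from zero and $\mathbb E\int\delta^2<B$.

As $\varepsilon\to0$, both $S^\varepsilon_t(m)$ and its time derivative converge uniformly. By induction over the finitely many cells, the $A_i$ remain invertible for small $\varepsilon$, and the hazards defined by (11) converge uniformly to those above. For small $\varepsilon$ they are thus positive and satisfy the bound $B$. They depend only on time, the current exposure and the frailty, so they define a law in $\mathcal N_B$. ∎

## Appendix D: Proof of Theorem 5

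All remainder terms below are uniform over time and histories. Hazard identities hold for almost every $t$.

### Upper bounds

Put
$$H(\mu)=\int_0^\tau\{h_0(t)+d(t)\mu(t)\}e^{\varepsilon R_t(\mu)}dt,$$
so that $S^\varepsilon_\tau(m)=e^{-H(m)}$. The second derivative of $e^{-H}$ with respect to the value of $\mu$ in one cell is $O(\Delta^2)$. Replace the $\tau/\Delta$ cell values, one at a time, by independent Bernoulli variables with the same means. Taylor's formula shows that, under (5),
$$S^\Delta_\tau(\mu)=e^{-H(\mu)}+O(\Delta). \tag{12}$$

For a step function $\varphi$ on a grid, with $|\varphi|\le1/2$, use the three regimes $\mu_\pm=1/2\pm\varphi$ and $\bar\mu=1/2$. Let
$$\Gamma=\tfrac12\{H(\mu_+)+H(\mu_-)\}-H(\bar\mu).$$
In case (a), density of step functions in $L^2$ lets us choose $\varphi$ with $Q(\varphi)<0$. Since $\int d(t)\mu(t)R_t(\mu)\,dt=-Q(\mu)/2$,
$$\Gamma=-\varepsilon Q(\varphi)/2+O(\varepsilon^2)\ge c\varepsilon$$
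for small $\varepsilon$. In case (c), choose $\varphi$ so that $R_t(\varphi)$ is not almost everywhere zero. Then
$$\Gamma=\int_0^\tau h_0(t)e^{\varepsilon R_t(1/2)}\big[\cosh\{\varepsilon R_t(\varphi)\}-1\big]dt\ge c\varepsilon^2.$$

Take a grid that is fine enough for $\varphi$ and has $\Delta\le n^{-1/2}$. Assign $n'=\lfloor n/3\rfloor$ individuals to each regime. Let $\hat S_+$, $\hat S_-$ and $\hat S$ be the proportions event-free at $\tau$, and put $z=\{\log(3/\alpha)/(2n')\}^{1/2}$. Reject when
$$\hat S-z>\sqrt{(\hat S_++z)(\hat S_-+z)}+B\Delta/8.$$
By Hoeffding's inequality, each one-sided sampling error exceeds $z$ with probability at most $\alpha/3$. Inequality (4) with $s=\tau$ therefore gives level $\alpha$.

Under (5), the survival probabilities are bounded away from zero. By (12), with probability at least $1-\alpha$, the left side minus the right side is at least $c'\Gamma-C'n^{-1/2}$. This is positive when $\varepsilon$ is a sufficiently large multiple of $n^{-1/2}$ in case (a), or of $n^{-1/4}$ in case (c).

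### Lower bounds

The Kullback–Leibler divergence between event-time laws with hazards $h$ and $\tilde h$ on $[0,\tau]$ is at most $\int(h-\tilde h)^2/\tilde h$. Suppose that some law in $\mathcal N_B$ has population hazard $h^\varepsilon(t\mid m)+O(\varepsilon^p)$. By the chain rule, the divergence for the whole study is $O(n\varepsilon^{2p})$ under every design. Pinsker's inequality then shows that power $1-\alpha$ at level $\alpha$ requires $\varepsilon\ge cn^{-1/(2p)}$.

The law $S^0$ belongs to $\mathcal N_B$ and gives $p=1$, which completes (a). For (b), and hence for the lower bound in (c), we construct a law with $p=2$. Let $\underline h>0$ be a lower bound for $h_0$ and $h_1$. The frailty has two independent components.

*First component.* Let $\sigma$ be a fair sign, independent of the variable $\Xi$ in assumption 3. Put
$$\theta(t)=\kappa\int_0^th_0(v)a(v,\Xi)\,dv,\qquad G_t=\frac1\kappa\int_0^t\{\sigma-\theta(u)\}b(u,\Xi)m(u)\,du.$$
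Fix $\kappa>0$ so small that $|\theta|\le1/2$ and $|\theta'|\le\underline h/6$. The average of $\{1+\sigma\theta(t)\}\{\sigma-\theta(u)\}$ over $\sigma$ is $\theta(t)-\theta(u)$. Fubini's theorem therefore gives
$$F_1(t):=\mathbb E\big[\{1+\sigma\theta(t)\}e^{-\varepsilon G_t}\big]=1-\varepsilon\int_0^th_0(v)R_v(m)\,dv+\rho(t).$$
Here $\rho=\mathbb E[(1+\sigma\theta)(e^{-\varepsilon G}-1+\varepsilon G)]$, and both $\rho$ and $\rho'$ are $O(\varepsilon^2)$. Hence
$$-F_1'(t)/F_1(t)=\varepsilon h_0(t)R_t(m)+O(\varepsilon^2). \tag{13}$$

*Second component.* Since $k$ is bounded and positive semidefinite, the spectral theorem gives $k(t,u)=\sum_ie_i(t)e_i(u)$ in $L^2$. Evaluate $Q$ at the indicator of an interval divided by its length, and shrink the interval to $t$. Lebesgue's differentiation theorem, applied to finite partial sums, gives $\sum_ie_i(t)^2\le\sup|k|$ almost everywhere. With independent standard normal $N_i$, the process $\xi=\sum_iN_ie_i$ is thus Gaussian, with covariance $k$ and bounded variance.

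Let $\xi_\varepsilon$ be $\xi$ clipped at $\pm\underline h/(3\sqrt\varepsilon)$. It has a symmetric law and bounded fourth moments. The Gaussian sixth moment gives $\mathbb E\{\xi(t)-\xi_\varepsilon(t)\}^2=O(\varepsilon^2)$, so its covariance is $k+O(\varepsilon)$.

Put $Y_t=\int_0^t\xi_\varepsilon m$. By symmetry,
$$F_2(t):=\mathbb E\,e^{-\sqrt\varepsilon Y_t}=\mathbb E\cosh(\sqrt\varepsilon Y_t)=1+O(\varepsilon).$$
As $\sqrt\varepsilon Y_t$ is bounded,
$$F_2'(t)=\sqrt\varepsilon\,m(t)\,\mathbb E\big[\xi_\varepsilon(t)\sinh(\sqrt\varepsilon Y_t)\big]=\varepsilon m(t)\int_0^tk(t,u)m(u)\,du+O(\varepsilon^2).$$
By the definition of $k$,
$$-F_2'(t)/F_2(t)=\varepsilon d(t)m(t)R_t(m)+O(\varepsilon^2). \tag{14}$$

*The combined model.* Let the individual hazard at exposure level $j$ be
$$h_j(t)-\frac{\sigma\theta'(t)}{1+\sigma\theta(t)}+j\Big[\frac\varepsilon\kappa\{\sigma-\theta(t)\}b(t,\Xi)+\sqrt\varepsilon\,\xi_\varepsilon(t)\Big].$$
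For small $\varepsilon$, each of the three corrections to $h_j$ is at most $\underline h/3$ in absolute value, so the hazard is non-negative. Also, $\mathbb E\int\delta^2\to\int d(t)^2dt<B$. The law therefore belongs to $\mathcal N_B$.

By independence, its survival function is $\exp\{-\int_0^th_{m(u)}(u)\,du\}F_1(t)F_2(t)$. By (13) and (14), its population hazard is
$$h_{m(t)}(t)\{1+\varepsilon R_t(m)\}+O(\varepsilon^2)=h^\varepsilon(t\mid m)+O(\varepsilon^2).$$
This gives $p=2$. ∎
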